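# Linear-like Adaptive Control of Uniformly Stabilizable Plants of Any Order: Upper and Lower Bounds Polynomial in the Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear time-invariant plants of unknown and unrestricted order. We assume only that, once the plant equation is normalized, some unknown linear controller achieves gain at most $\gamma$ at the exponential rate $\underline\lambda$. For a slower rate $\lambda$, define the settling time $T=\ln\gamma/\ln(\lambda/\underline\lambda)$. We construct one adaptive controller which gives every such plant a linear-like convolution bound with rate $\lambda$ and gain at most $(d\gamma)^{Cd\ln(2+T)}$, where $d$ is the number of inputs plus outputs. Its optimization steps are semidefinite programs. We also prove that, for $\gamma$ above an absolute constant, no deterministic causal controller has gain below $\gamma^{c\ln(2+T)}$. For such $\gamma$, the optimal single-input single-output gain is therefore $\gamma^{\Theta(\ln(2+T))}$. As an application, we obtain set-point tracking over non-convex sets with a gain polynomial in the order, provided that the plants and their deadbeat controllers are uniformly bounded.

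## I. Introduction

An adaptive controller has to stabilize a plant while it is still learning what that plant is. Global convergence has been understood since about 1980, e.g. [7], but those proofs say little about transients, and the early designs can be destabilized by small disturbances or neglected dynamics [15]. Later designs achieved a finite noise gain by parameter projection [19] or by switching among candidate controllers [3], [13].

In [11] and [12] the projection algorithm was shown to make the closed loop *linear-like*: the state is bounded by a decaying exponential in the initial condition plus an exponential convolution of the noise. Shahab [16] proves such a bound, up to an offset, for set-point tracking with the classical estimator. There the order is known and the parameters lie in a compact, convex set of coprime models. For each rate $\lambda$ slower than the designed rate $\underline\lambda$, a finite gain is shown to exist. That paper closes by asking about non-convex sets and uncertain order. With the ideal estimator and a bound on the order, these can be handled by running many estimators in parallel [17].

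These results leave open how large the gain has to be. Yet it is the gain that limits the transient and certifies robustness. Sharp estimates are available for first-order plants [8], [10]. In higher dimension the known bounds are discouraging. For fully actuated systems with $n$ measured states, the cost of adaptation is at least $2^{\Omega(n)}$ [1], and a gain of $2^{\tilde O(n)}$ is attainable [2]. The general switching method of [3] gives a doubly exponential bound in that setting; see [2], where underactuated and partially observed plants are listed as open directions.

Here we determine the optimal gain for single-input single-output plants, up to a constant factor in the exponent. The uncertainty set consists of all normalized plants, of all orders, which a linear controller that knew the plant could stabilize with gain $\gamma$ at rate $\underline\lambda$. With $T$ as in the abstract, we prove the following.

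- A single controller attains gain $\gamma^{O(\ln(2+T))}$ for every $\gamma\ge2$. The same holds for any fixed number of inputs and outputs.
- For $\gamma$ above an absolute constant, every deterministic causal controller has gain $\gamma^{\Omega(\ln(2+T))}$.

Thus, for fixed large $\gamma$, adaptation costs a power of the settling time, whatever the order. To our knowledge, neither bound was known.

The controller first limits the growth rate of the loop, which makes a longer experiment affordable. That experiment allows it to halve the growth rate, and the process repeats. Gradually changing a discount factor appears in [9] and [14], and escalating probes with restarts appear in [1] and [2]. We also use the description of a loop by a parallel projection [4], and convex design over closed-loop maps as in [18]. The new point is that, along one noisy trajectory, each halving costs only a fixed power of $\gamma$, regardless of the time scale. The lower bound shows that a cost of this size can be imposed at every time scale.

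**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathsf e_i$ for the standard basis vectors. The variable $z$ is the unit *delay*. Signals on $t\ge0$ and causal filters are identified with their real power series in $z$. We set
$$\|F\|_{\infty,\rho}:=\sup_{|z|<\rho}|F(z)|,\qquad \|F\|_\infty:=\|F\|_{\infty,1}.$$
For $F=\sum F_jz^j$, let $[F]_{n,\rho}$ be the norm of the lower triangular block Toeplitz matrix with first block column $F_0,\rho F_1,\dots,\rho^{n-1}F_{n-1}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## II. The Setup

We consider the plant
$$A(z)y=B(z)u+w,\qquad B(0)=0, \tag{1}$$
with measured output $y(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^m$ and arbitrary noise $w(t)\in\mathbb R^p$. Put $d:=m+p$, $\phi:=(y,u)$ and $R:=[A\;\;{-B}]$, so that (1) reads $R\phi=w$. A *controller* is any deterministic rule giving $u(t)$ as a function of $y(0),\dots,y(t)$.

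Fix known numbers $\gamma\ge2$ and $0<\underline\lambda<\lambda<1$.

**Assumption 1.** We have $\|R\|_{\infty,1/\underline\lambda}\le1$, and there is a $d\times p$ filter $\Xi$ with
$$R\,\Xi=I,\qquad \|\Xi\|_{\infty,1/\underline\lambda}\le\gamma .$$

Let $\mathcal S(\gamma,\underline\lambda)$ be the set of all such plants. Neither $R$ nor $\Xi$ is known to the controller.

**Remark 1.** The bound on $R$ fixes the scale of $w$. Writing $\Xi=(Y,U)$ gives $A(0)Y(0)=I$, so $|A(0)^{-1}|\le\gamma$, and the controller $u=UY^{-1}y$ yields $\phi=\Xi w$. Conversely, the closed-loop map of any linear time-invariant controller is a right inverse of $R$. So the assumption asks that the problem be solvable when the plant is known. The set $\mathcal S(\gamma,\underline\lambda)$ is not convex, and we prescribe no order, delay, sign of gain or minimum phase property.

Define
$$\mathcal N_t(x):=\Big(\sum_{j=0}^t\lambda^{-2j}|x(j)|^2\Big)^{1/2}.$$
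Our objective is a controller for which
$$\mathcal N_t(\phi)\le\Gamma\,\mathcal N_t(w),\qquad t\ge0, \tag{2}$$
for every plant in $\mathcal S(\gamma,\underline\lambda)$ and every $w$. This implies the convolution bound
$$|\phi(t)|\le\Gamma\sum_{j=0}^t\lambda^{t-j}|w(j)|,\qquad t\ge0. \tag{3}$$

In (1) the past is zero. A nonzero past adds a term to $w$. Since $R$ is a contraction in the weighted norm, (2) then gives (3) with the additional term $\Gamma\lambda^t\big(\sum_{j<0}\lambda^{-2j}|\phi(j)|^2\big)^{1/2}$.

The *settling time*
$$T:=\frac{\ln\gamma}{\ln(\lambda/\underline\lambda)}$$
is the time at which the known-plant envelope $\gamma\underline\lambda^t$ falls to $\lambda^t$.

It is convenient to multiply all signals by $\underline\lambda^{-t}$ and to replace each filter $F(z)$ by $F(z/\underline\lambda)$. With $r:=\underline\lambda/\lambda<1$, we then have
$$\|R\|_\infty\le1,\qquad\|\Xi\|_\infty\le\gamma,\qquad \mathcal N_t(x)^2=\sum_{j=0}^t r^{2j}|x(j)|^2. \tag{4}$$
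We use these coordinates in Sections III and IV and in the Appendix.

## III. The Adaptive Controller

We first describe a routine intended for noise with $\mathcal N_\infty(w)\le1$. A supervisor then removes this restriction. Set
$$\kappa:=10\gamma,\quad \Omega:=2d\kappa^{24},\quad \rho_k:=\kappa^{-7/2^k},\quad n_k:=d(2^{k+1}-2).$$
Let $K\ge0$ be the least integer with $\rho_K\ge r$. Since $7\ln\kappa\le31\ln\gamma$,
$$2^K\le\max\{1,62T\}. \tag{5}$$

### A. Control law

Given a $d\times d$ filter $Q$ with $Q^2=Q$ and a reference signal $v$, we choose $u(t)$ so that
$$\big(Q(\phi-v)\big)(t)=0. \tag{6}$$
The initial filter is $Q_0:=\operatorname{diag}(0,I_m)$.

Stage $k\in\{1,\dots,K+1\}$ begins at time $n_{k-1}$ and uses $Q=Q_{k-1}$. Among the vector polynomials of degree less than $2n_{k-1}$ which agree with $\phi$ modulo $z^{n_{k-1}}$, let $\psi_k$ minimize $\|\cdot\|_{\infty,\rho_{k-1}}$. In particular $\psi_1=0$. Put
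$$\alpha_k:=\|\psi_k\|_{\infty,\rho_{k-1}}+\sqrt{n_K}.$$

For $k\le K$, write
$$\rho:=\rho_{k-1},\quad \zeta:=z/\rho,\quad h:=2^k,\quad n:=n_k,\quad \tau_i:=n_{k-1}+(i-1)h .$$
The stage occupies the times $n_{k-1}\le t<n_k$, and its reference contains $d$ probing pulses:
$$v=\psi_k+\alpha_k\sum_{i=1}^d\Omega^i\zeta^{\tau_i}\mathsf e_i. \tag{7}$$
Stage $K+1$ uses $v=\psi_{K+1}$ and does not end.

### B. Estimation and redesign

At the end of stage $k\le K$, form the $d\times d$ data series $H$, modulo $z^n$, with columns
$$H\mathsf e_i:=\frac{\zeta^{(d-i)h}\phi}{\alpha_k\Omega^i}.$$
Find a real matrix polynomial $X$ of degree less than $2h$ such that
$$\|X\|_\infty\le6\gamma,\quad [(H-\zeta^{n-h}I)X]_{n,\rho}\le\kappa^{-20},\quad[(I-X)H]_{n,\rho}\le\kappa^{-20}. \tag{8}$$
With $Z:=X-X^2$, set
$$Q_k:=\tfrac12I+(X-\tfrac12I)(I-4Z)^{-1/2}, \tag{9}$$
using the binomial series. Since $(X-\frac12I)^2=\frac14(I-4Z)$, we have $Q_k^2=Q_k$.

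By the bounded real lemma, the problems defining $\psi_k$ and $X$ are semidefinite programs of size polynomial in $d$ and $T$. Any fixed rule may be used to select their solutions. We say that the routine *breaks down* if (8) is infeasible, if $|Z(0)|\ge1/4$, or if (6) does not have exactly one solution $u(t)$.

### C. Supervisor

Put
$$\Gamma_0:=\kappa^3\big(\Omega^{2dK}\sqrt{n_K}+1\big).$$
The first run starts at time $0$, with $\mu=0$, and always proposes $u=0$. A later run starting at time $\tau$ sets $\mu:=\mathcal N_{\tau-1}(\phi)$. It obtains its proposed inputs by applying the routine afresh to the signals
$$\phi'(t):=r^\tau\phi(\tau+t)/(2\mu),\qquad t\ge0 .$$
A run *fails* at time $t$ if the routine breaks down, or if the proposed input would give $\mathcal N_t(\phi)>3\Gamma_0\mu$. In that case we apply $u(t)=0$ and start a new run at time $t+1$. Otherwise we apply the proposed input.

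## IV. Preliminary Analysis

We use the following properties of the Toeplitz norm.

- **(T1)** It is submultiplicative and nondecreasing in $n$. Also $[F]_{n,\rho}\le\|F\|_{\infty,\rho}$ and $[(z/\rho)^jF]_{n+j,\rho}=[F]_{n,\rho}$.
- **(T2)** If $\rho\le\rho'$, then $[F]_{n,\rho'}\le(\rho'/\rho)^n[F]_{n,\rho}$.
- **(T3)** Some real polynomial $\tilde F$ of degree less than $2n$ agrees with $F$ modulo $z^n$ and has $\|\tilde F\|_{\infty,\rho}\le3[F]_{n,\rho}$.
- **(T4)** If $\rho\le1$, then $\|F\|_{\infty,\rho}\le[F]_{n,1}+2\rho^n\|F\|_\infty$.

Property (T1) is immediate, and (T2) follows by diagonal similarity. The matrix Carathéodory–Fejér theorem [5] states that some analytic $F^\circ$ agrees with $F$ modulo $z^n$ and has $\|F^\circ\|_{\infty,\rho}=[F]_{n,\rho}$. Symmetrization makes $F^\circ$ real. Its de la Vallée Poussin mean gives (T3). Taking $F^\circ$ for radius one and applying the Schwarz lemma to $F-F^\circ$ gives (T4).

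For the analysis, define
$$\Pi:=I-\Xi R .$$
This is a projection onto the noise-free trajectories of the plant, with $\|\Pi\|_\infty\le2\gamma$ and $\|I-\Pi\|_\infty\le\gamma$. We call an idempotent filter $Q$ *valid at radius $\rho\le1$* if it is analytic for $|z|<\rho$ and
$$\|Q\|_{\infty,\rho}\le7\gamma,\qquad\|(Q-\Pi)^2\|_{\infty,\rho}\le\tfrac12 .$$
A valid $Q$ need not be close to $\Pi$. Indeed, the difference of any two projections with the same range has square zero.

**Proposition 1.** *Let Assumption 1 hold and let $Q$ be valid at radius $\rho$. If (6) holds before time $t$, then exactly one $u(t)$ makes it hold at time $t$. There are filters $G,W$, independent of $v$ and $w$, with*
$$\|G\|_{\infty,\rho},\ \|W\|_{\infty,\rho}\le\kappa^3,\qquad \Pi G=G,\qquad G\Pi=\Pi,$$
*such that $\phi=Gv+Ww$ modulo $z^n$ whenever (6) holds for $0\le t<n$.*

The next result is the key step. Its amplification factor does not depend on the length of the stage.

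**Proposition 2.** *Let Assumption 1 hold, let $\mathcal N_\infty(w)\le1$, and let $1\le k\le K$. If $Q_{k-1}$ is valid at radius $\rho_{k-1}$, then (8) is feasible, every solution gives a $Q_k$ which is valid at radius $\rho_k$, and*
$$\alpha_{k+1}\le\Omega^{2d}\alpha_k .$$

**Proposition 3.** *Let Assumption 1 hold. If $\mathcal N_t(w)\le1$, then the routine does not break down up to time $t$, and $\mathcal N_t(\phi)\le\Gamma_0$.*

The three proofs are given in the Appendix.

## V. The Main Result

**Theorem 1.** *Let $\gamma\ge2$ and $0<\underline\lambda<\lambda<1$. For every plant in $\mathcal S(\gamma,\underline\lambda)$ and every $w$, the controller of Section III satisfies (2), and hence (3), with*
$$\Gamma\le(d\gamma)^{Cd\ln(2+T)} .$$

**Theorem 2.** *There is an absolute constant $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$, $0<\underline\lambda<\lambda<1$ and $m,p\ge1$. If a deterministic causal controller satisfies (3) for every plant in $\mathcal S(\gamma,\underline\lambda)$ and every bounded $w$, then*
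$$\Gamma\ge\gamma^{c\ln(2+T)} .$$
*This remains true if (3) is required only for those plants whose transfer function $A^{-1}B$ is rational of order at most $T$.*

*Proof.* See the Appendix. Theorem 1 follows from Proposition 3, because each failed run certifies that the noise is large. For Theorem 2 we modify the plant at successively longer delays, each time at a point where the transform of the closed-loop response is largest. The main work is to show that the modifications do not accumulate in the known-plant gain. ∎

**Remark 2.** For fixed $d$ and $\gamma\ge\gamma_0$, the optimal gain $\Gamma^*$ in either (2) or (3) satisfies
$$\ln\Gamma^*\asymp\ln\gamma\cdot\ln(2+T).$$
Thus, for fixed $\gamma$ and $\underline\lambda$, it lies between two positive powers of $1/(\lambda-\underline\lambda)$ as $\lambda\downarrow\underline\lambda$. In particular, no convolution bound at the rate $\underline\lambda$ itself holds uniformly over all orders.

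**Remark 3.** Suppose that $w=w_0+\delta$, where $\delta$ comes from unmodelled dynamics satisfying $\mathcal N_t(\delta)\le\mathcal N_t(\phi)/(2\Gamma)$ for all $t$. Then (2) gives $\mathcal N_t(\phi)\le2\Gamma\mathcal N_t(w_0)$. For fixed $d$ and $\gamma$, this guaranteed margin is inverse polynomial in $T$.

## VI. An Application to Set-Point Tracking

We return to the setting of [16]. Let $A,B$ be scalar polynomials of degree at most $n\ge1$, with $A(0)=1$ and $B(0)=0$. Let the plant equation hold for $t\ge0$, with initial condition
$$\phi_0=(y(0),\dots,y(-n),u(-1),\dots,u(-n)).$$
Suppose that, for a known $\beta\ge2$, there are polynomials $\mathbf L,\mathbf P$ of degree at most $n+1$ with
$$(1-z)A\mathbf L+B\mathbf P=1,\qquad\|[A\;B]\|_\infty\le\beta,\qquad\|[\mathbf L\;\mathbf P]\|_\infty\le\beta. \tag{10}$$
This is the pole-placement equation of [16] with all poles at the origin. By continuity, a finite $\beta$ exists for every compact set satisfying the coprimeness and nonzero DC gain assumptions of [16], convex or not. The same is true of finite unions of such sets with orders at most $n$.

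**Corollary 1.** *Let $\lambda=\beta^{-1/(n+1)}$. There is a controller, using only $n$, $\beta$, the set-point $y^*$ and the measured signals, such that every plant satisfying (10) obeys*
$$|y(t)-y^*|\le\Gamma_1\Big(\lambda^t(|\phi_0|+|y^*|)+\sum_{j=1}^t\lambda^{t-j}|w(j)-w(j-1)|\Big),$$
$$|y(t)|+|u(t)|\le\Gamma_1\Big(\lambda^t|\phi_0|+|y^*|+\sum_{j=0}^t\lambda^{t-j}|w(j)|\Big)$$
*for $t\ge0$, with $\Gamma_1=(n+1)^{C\ln\beta}$. In particular, tracking is exponential when $w$ is constant.*

*Proof.* As in [16], put $\bar y=y-y^*$ and $\bar u(t)=u(t)-u(t-1)$. Their restrictions to $t\ge0$ satisfy
$$(1-z)A\bar y=B\bar u+\omega .$$
Here $\omega(0)=\bar y(0)$. For $t\ge1$, $\omega(t)$ is $w(t)-w(t-1)$ plus an initial-condition term. That term vanishes for $t>n$ and is at most $Cn\beta(|\phi_0|+|y^*|)$ in magnitude.

Take $\underline\lambda=\lambda^2$. The supremum of a polynomial of degree at most $n+1$ grows by at most $\beta^2$ from radius $1$ to radius $1/\underline\lambda$. Hence
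$$R=\frac{[(1-z)A\;\;{-B}]}{2\beta^3},\qquad \Xi=2\beta^3\begin{bmatrix}\mathbf L\\-\mathbf P\end{bmatrix}$$
satisfy Assumption 1 with $\gamma=2\beta^6$ and $T\le7(n+1)$. Theorem 1 gives the first bound, and the same bound for $\bar u$.

For $t>2n+1$, (10) gives $u=A\mathbf L\bar u+\mathbf P(Ay-w)$. For earlier times we sum $\bar u$. This proves the second bound, since all the additional factors are polynomial in $n$ and $\beta$. ∎

## VII. Summary and Conclusions

For normalized plants with a fixed number of inputs and outputs and known-plant gain at most $\gamma$, where $\gamma\ge\gamma_0$, the best linear-like adaptive gain is $\gamma^{\Theta(\ln(2+T))}$. Neither convexity nor a bound on the order is needed to attain it.

Our controller uses large probing signals and unbounded memory, and its constants are far from optimized. We have not determined the best constant in the exponent, and the lower bound does not capture the dependence on $d$. It also remains open whether a certainty-equivalence controller without probing can attain a polynomial gain.

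## Appendix

Throughout we use the coordinates (4).

### Proof of Proposition 1

Put $D:=Q-\Pi$. Since $\|D^2\|_{\infty,\rho}\le1/2$, both $I+D$ and $I-D$ are invertible for $|z|<\rho$, and
$$S:=(I+D)^{-1}=(I-D)(I-D^2)^{-1},\qquad\|S\|_{\infty,\rho}\le2\kappa .$$

The range of $\Pi(0)$ is $\ker R(0)=\{0\}\times\mathbb R^m=:\mathcal U$. A vector in $\mathcal U\cap\ker Q(0)$ is annihilated by $I+D(0)$, so it is zero. Since $I-D(0)=(I-Q(0))+\Pi(0)$ is onto, we also have $\ker Q(0)+\mathcal U=\mathbb R^d$. Thus $Q(0)$ maps $\mathcal U$ bijectively onto the range of $Q(0)$.

Let $e:=Q(\phi-v)$ vanish before time $t$. From $e=Qe$ we obtain $e(t)=Q(0)e(t)$, whatever the value of $u(t)$. So $e(t)$ lies in the range of $Q(0)$, and exactly one $u(t)$ makes it zero.

Adding $Q\phi=Qv$ to $(I-\Pi)\phi=\Xi w$ gives $(I+D)\phi=Qv+\Xi w$, modulo $z^n$ if (6) holds only for $t<n$. We therefore take $G:=SQ$ and $W:=S\Xi$, whose norms are at most $14\gamma\kappa\le\kappa^3$.

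Each column of $G$ is a closed-loop trajectory with $w=0$. Hence $RG=0$ and $\Pi G=G$. Finally, $(I+D)\Pi=Q\Pi$ gives $G\Pi=\Pi$. ∎

### Proof of Proposition 2

We use the notation of stage $k$, and take $G,W$ from Proposition 1 for $Q_{k-1}$.

*Step 1 (The data).* By (7), $\phi-v$ vanishes before the stage begins. So (6) holds with $Q_{k-1}$ from time zero, although other controllers were used earlier. Consequently
$$\phi=Gv+Ww\pmod{z^n}. \tag{11}$$
Since $k\le K$, we have $\rho<r$, and so
$$[w]_{n,\rho}\le\sum_{t<n}\rho^t|w(t)|\le\sqrt{n_K}.$$
The pulses after the $i$th vanish modulo $z^{\tau_i+h}$. Thus (11) and the definition of $\alpha_k$ give
$$[\phi-\alpha_k\Omega^i\zeta^{\tau_i}G\mathsf e_i]_{\tau_i+h,\rho}\le\kappa^3\alpha_k\sum_{j=0}^{i-1}\Omega^j\le2\kappa^3\alpha_k\Omega^{i-1}.$$
Note that $\tau_i+(d-i)h=n-h$. Divide by $\alpha_k\Omega^i$, shift using (T1), and sum over the columns to obtain
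$$[H-\zeta^{n-h}G]_{n,\rho}\le2d\kappa^3/\Omega=\kappa^{-21}. \tag{12}$$

*Step 2 (Feasibility).* By (T3), there is a polynomial $X$ of degree less than $2h$ with $X=\Pi$ modulo $z^h$ and $\|X\|_\infty\le6\gamma$. Since $G\Pi=\Pi$ and $\Pi G=G$, both $(G-I)X$ and $(I-X)G$ vanish modulo $z^h$. The norms of $X$ and $I-X$ are at most $\kappa$, so (12) implies (8).

*Step 3 (Enlarging the radius).* Now let $X$ be any solution of (8). By (12) and (T1),
$$[(G-I)X]_{h,\rho}\le2\kappa^{-20},\qquad[(I-X)G]_{h,\rho}\le2\kappa^{-20}.$$
Since $\rho^{-h}=\kappa^{14}$, (T2) bounds the corresponding norms at radius one by $2\kappa^{-6}$. Consider
$$F_1:=(I-\Pi)X=(I-\Pi)(I-G)X,$$
$$F_2:=(I-X)\Pi=(I-X)G\Pi .$$
The right-hand expressions give $[F_i]_{h,1}\le4\gamma\kappa^{-6}$. The defining expressions do not involve $G$. They show that $F_i$ is analytic in the whole unit disk, with $\|F_i\|_\infty\le14\gamma^2$. As $\rho_k^h=\kappa^{-7}$, (T4) yields
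$$\|F_i\|_{\infty,\rho_k}\le4\gamma\kappa^{-6}+28\gamma^2\kappa^{-7}\le\kappa^{-5}.$$

In the rest of this step let $|z|<\rho_k$. From $Z=F_2X+(I-X)F_1$ we get $|Z|\le2\kappa^{-4}$. Hence (9) defines an analytic function, and
$$|Q_k-X|\le7\gamma\cdot4|Z|\le\kappa^{-2}.$$
In particular $|Q_k|\le7\gamma$. Since $Q_k$ and $\Pi$ are idempotent,
$$(Q_k-\Pi)^2=(I-\Pi)Q_k+(I-Q_k)\Pi .$$
The norm of this is at most $2\kappa^{-5}+3\gamma\kappa^{-2}\le1/2$. So $Q_k$ is valid at radius $\rho_k$.

*Step 4 (The amplification).* By (11), $[\phi]_{n,\rho}\le2\kappa^3\Omega^d\alpha_k$. Since $n\le2dh$, we have $(\rho_k/\rho)^n\le\kappa^{14d}$. Properties (T2) and (T3) now give
$$\alpha_{k+1}\le6\kappa^{14d+3}\Omega^d\alpha_k+\sqrt{n_K}\le\Omega^{2d}\alpha_k .\qquad∎$$

### Proof of Proposition 3

By causality we may set $w$ to zero after time $t$. The projections $Q_0$ and $\Pi(0)$ have the same range, so $(Q_0-\Pi)^2$ vanishes at $z=0$. By the Schwarz lemma its norm is at most $9\gamma^2|z|$. Hence $Q_0$ is valid at radius $\rho_0=\kappa^{-7}$.

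By Propositions 1 and 2 and induction, the routine never breaks down, $Q_K$ is valid at radius $\rho_K\ge r$, and $\alpha_{K+1}\le\Omega^{2dK}\sqrt{n_K}$. The control law of the last stage holds for all $t\ge0$, so $\phi=G\psi_{K+1}+Ww$. Parseval's identity gives
$$\mathcal N_\infty(\phi)\le\kappa^3(\alpha_{K+1}+1)\le\Gamma_0 .\qquad∎$$

### Proof of Theorem 1

Consider a run starting at time $\tau$ with $\mu>0$. Move the contribution of $\phi(0),\dots,\phi(\tau-1)$ in (1) into the noise. Since $R$ is a contraction in the weighted norm, the rescaled signals satisfy $R\phi'=w'$ with
$$\mathcal N_{t-\tau}(w')\le\frac{\mathcal N_t(w)+\mu}{2\mu}.$$
If $\mathcal N_t(w)\le\mu$, Proposition 3 shows that there is no breakdown and that the proposed input gives $\mathcal N_t(\phi)\le\mu+2\Gamma_0\mu\le3\Gamma_0\mu$. Therefore a failure at time $t$ implies
$$\mu<\mathcal N_t(w).$$
This also holds for the first run, which fails only when $y(t)\ne0$.

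At a failure we have $\mathcal N_{t-1}(\phi)\le3\Gamma_0\mu$ and $u(t)=0$. Since $|A(0)^{-1}|\le\gamma$,
$$r^t|y(t)|\le\gamma\big(\mathcal N_{t-1}(\phi)+\mathcal N_t(w)\big).$$
Hence $\mathcal N_t(\phi)\le7\gamma\Gamma_0\mathcal N_t(w)$ at every failure time, and this bounds the next value of $\mu$. At every other time, $\mathcal N_t(\phi)\le3\Gamma_0\mu$ for the current $\mu$. So (2) holds with $\Gamma=21\gamma\Gamma_0^2$, and (5) gives the stated estimate. ∎

### Proof of Theorem 2

It suffices to treat $m=p=1$. For larger sizes, add disconnected inputs and outputs $y_i=w_i$, with the additional noise set to zero.

We use the corona theorem with its polynomial bound [6, Ch. VIII]. It states that if $R$ is an analytic $1\times2$ row with $\delta\le|R(z)|\le1$ in the unit disk, then $R\,\Xi=1$ for some $\Xi$ with $\|\Xi\|_\infty\le C\delta^{-C}$. When $R$ is real, symmetrization makes $\Xi$ real.

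*Step 1 (A family of plants).* Fix $L\ge32$, and put
$$\epsilon:=10^{-3},\qquad h_j:=4^j,\qquad s_j:=L/h_j,\qquad g_0:=\mathsf e_2 .$$
Given $g_{j-1}$, choose any $a_j\in\mathbb C$ with $|a_j|=e^{-s_j}$. Then choose $N_j\in\{\mathsf e_1\mathsf e_2^\top,\mathsf e_2\mathsf e_1^\top\}$ so that
$$|N_jg_{j-1}(a_j)|\ge|g_{j-1}(a_j)|/\sqrt2. \tag{13}$$
Define
$$b_j:=\frac{(z-a_j)(z-\bar a_j)}{(1-\bar a_jz)(1-a_jz)},\qquad E_j:=b_jI+\epsilon z^{h_j}(1-b_j)^2N_j,$$
and put $g_j:=E_jg_{j-1}$. We also allow step $j$ to be *skipped*, in which case $b_j:=1$ and $E_j:=I$.

Let $g$ be the result of finitely many steps. It is real rational and has no zero on the unit circle. Let $O$ be its real rational spectral factor, so that $|O|=|g|$ on the circle and $O$ has no zeros or poles in the closed disk. The associated plant is defined by
$$(B,A)^\top:=g/O .$$
It has $\|R\|_\infty\le1$, $B(0)=0$ and $A(0)\neq0$.

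**Claim 1.** *There is an absolute constant $C_1\ge1$ such that every plant of this form has a right inverse with $\|\Xi\|_\infty\le e^{C_1L}$, regardless of the number of steps.*

*Proof of Claim 1.* By the corona theorem, it suffices to prove
$$\ln|O(z)|-\ln|g(z)|\le CL,\qquad|z|<1. \tag{14}$$
Write $|z|=e^{-s}$. By continuity, we may assume that $z\ne0$ and that no $b_j$ vanishes at $z$. Put
$$f_j:=\epsilon z^{h_j}\frac{(1-b_j)^2}{b_j},\qquad x_j:=\frac{g_j}{b_1\cdots b_j}=(I+f_jN_j)x_{j-1},$$
and $\eta_j:=\ln|x_j|-\ln|x_{j-1}|$. Let $\mathcal P$ denote Poisson extension from the unit circle. The left side of (14) equals
$$\sum_j\big(\mathcal P\eta_j(z)-\eta_j(z)-\ln|b_j(z)|\big). \tag{15}$$
Skipped steps contribute zero. Call $j$ *early* if $s\le s_j/2$, and *late* if $s\ge2s_j$. At most one index is neither, and we call it *critical*.

(a) *The factors $b_j$.* Each of the two Blaschke factors of $b_j$ has modulus at least
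$$\frac{|e^{-s}-e^{-s_j}|}{1-e^{-s-s_j}}\ge e^{-\min(s,s_j)}\frac{|s-s_j|}{s+s_j}.$$
For non-critical $j$, this gives $|b_j(z)|\ge|z|^2/9$ and
$$-\ln|b_j(z)|\le2s_j+6\min(s/s_j,\,s_j/s).$$
These last bounds sum to at most $CL$.

In the disk we also have $|b_j'|\le2\coth(s_j/2)\le2+4/s_j\le h_j$. Since $h_j\ge4$, it follows for non-critical $j$ that
$$|f_j(z)|\le36\epsilon\,e^{-sh_j/2},\qquad|f_j'(z)|\le118\epsilon h_j. \tag{16}$$

(b) *Early indices.* On the annulus $\mathcal A_j:=\{e^{-s_j/2}\le|z|\le1\}$, (16) applies to all indices up to $j$. There the ratios $\sigma_i:=|x_i'|/|x_i|$ satisfy $\sigma_0=0$ and
$$\sigma_i\le\frac{(1+|f_i|)\sigma_{i-1}+|f_i'|}{1-|f_i|}\le2\sigma_{i-1}+\frac{h_i}2,\qquad i\le j .$$
By induction,
$$|x_j'|\le h_j|x_j|\quad\text{on }\mathcal A_j. \tag{17}$$
Thus $|\eta_j|\le1/2$ and $|\nabla\eta_j|\le2h_j$ on $\mathcal A_j$. Two points of an annulus can be joined within it by a path of length at most three times their distance. Hence
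$$|\eta_j(\xi)-\eta_j(z)|\le(6h_j|\xi-z|)^{1/2},\qquad \xi,z\in\mathcal A_j .$$
The Poisson average at $z$ of $|\xi-z|^{1/2}$ is at most $C(1-|z|)^{1/2}$. So for early $j$,
$$\mathcal P\eta_j(z)-\eta_j(z)\le C\sqrt{h_js}.$$
Since $h_js\le L/2$ for these indices, their sum is at most $C\sqrt L$.

(c) *Late indices, and the Poisson term of the critical index.* On the circle, $\eta_j\le|f_j|=\epsilon|1-b_j|^2$. The mean of $|1-b_j|^2$ is $2-2b_j(0)\le4s_j$, and the Poisson kernel at $z$ is at most $1+2/s$. Therefore
$$\mathcal P\eta_j(z)\le4\epsilon s_j(1+2/s).$$
Over all $j$ with $s_j<2s$, this sums to at most $CL$. For late $j$, (16) also gives $-\eta_j(z)\le2|f_j(z)|\le e^{-sh_j/2}$. As $sh_j\ge2L$, these terms sum to at most $1$.

(d) *The rest of the critical term.* Let $j$ be critical and put $x:=x_{j-1}(z)$. Since
$$\eta_j(z)+\ln|b_j(z)|=\ln\frac{|E_j(z)x|}{|x|},$$
it suffices to show that $|E_j(z)x|\ge e^{-7L}|x|$. If $|b_j(z)|\ge e^{-3L}$, this follows from $\det E_j=b_j^2$ and $|E_j|\le2$.

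Otherwise one Blaschke factor of $b_j$ has modulus less than $e^{-3L/2}$. Then $z$ is within $4s_je^{-3L/2}$ of $a_j$ or of $\bar a_j$. By reality, (13) holds at both of these points. They lie in $\mathcal A_{j-1}$, as does $z$. By (17), the unit vector $x_{j-1}/|x_{j-1}|$ changes by at most $3Le^{-3L/2}<1/5$ between the nearby point and $z$. Hence $|N_jx|\ge|x|/2$. Since $|z|^{h_j}\ge e^{-2L}$ and $|1-b_j(z)|\ge1/2$,
$$|E_j(z)x|\ge\Big(\frac\epsilon8e^{-2L}-e^{-3L}\Big)|x|\ge e^{-7L}|x| .$$

Parts (a)–(d) account for every term of (15). This proves (14) and the claim. □

*Step 2 (Choice of parameters).* Put $\gamma_0:=e^{32C_1}$ and $L:=(\ln\gamma)/C_1$. By Claim 1, all the plants of Step 1 are admissible.

The plant $A=1/\gamma$, $B=0$ is also admissible, so $\Gamma\ge\gamma$. Let $J$ be the largest integer with
$$4^{J+1}\le\frac{L}{2\ln(1/r)}=\frac T{2C_1}.$$
If $J<1$, then $T$ is bounded by an absolute constant and $\Gamma\ge\gamma$ suffices. So suppose that $J\ge1$. The definition of $J$ and $L\ge32$ give
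$$e^{-s_{J+1}}\le r^2,\qquad1-r\ge4^{-J}/2 .$$
After clearing denominators, $E_j$ is a polynomial matrix of degree at most $h_j+4$. So a plant built in at most $J$ steps has order at most $\sum_{j\le J}(h_j+4)\le4^{J+1}\le T$.

*Step 3 (The experiment).* To each plant we apply a unit pulse at the input; that is, $w$ is the coefficient sequence of $B$. Then
$$y=\frac BA\,(u+1).$$
Put $\chi:=(y,u+1)^\top$. Since $w(0)=0$, (3) forces $\chi(0)=\mathsf e_2$. Since $|w(t)|\le1$, (3) also gives $r^t|\phi(t)|\le\Gamma/(1-r)$. Hence $\chi$ is analytic for $|z|<r$, and
$$|\chi(z)|\le1+\frac{\Gamma}{(1-r)^2}\le5\cdot16^J\,\Gamma,\qquad|z|\le r^2. \tag{18}$$
By (14), $g$ has no zero in the disk. As $R\chi=0$, the vector $\chi(z)$ is a scalar multiple of $g(z)$ for each $|z|<r$.

*Step 4 (Amplification at every scale).* We choose the steps inductively. Let $\chi_{j-1}$ be the response for $g_{j-1}$, and put
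$$M_j:=\max_{|z|=e^{-s_j}}|\chi_{j-1}(z)| .$$
The maximum principle gives $M_1\ge1$.

For $j\le J$, choose $a_j$ at which this maximum is attained, and let $\hat\chi$ be the response for $E_jg_{j-1}$. Since $E_j=b_jI$ modulo $z^{h_j}$, the two transfer functions agree modulo $z^{h_j}$. The controller is deterministic and causal, so
$$\hat\chi=\chi_{j-1}\pmod{z^{h_j}}.$$

On the other hand, $b_j(a_j)=0$ and $N_j^2=0$ give $N_jE_j(a_j)=0$. Hence $N_j\hat\chi(a_j)=0$, and (13) yields
$$|\hat\chi(a_j)-\chi_{j-1}(a_j)|\ge M_j/\sqrt2 .$$
Apply the maximum principle to $(\hat\chi-\chi_{j-1})/z^{h_j}$. Since $h_j(s_j-s_{j+1})=3L/4$, we obtain
$$\max_{|z|=e^{-s_{j+1}}}|\hat\chi-\chi_{j-1}|\ge e^{3L/4}M_j/\sqrt2 .$$
At least one of $\hat\chi$ and $\chi_{j-1}$ attains half of this value on that circle. If $\hat\chi$ does, we keep step $j$; otherwise we skip it. In either case $M_{j+1}\ge e^{L/2}M_j$.

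After $J$ steps, (18) gives
$$\Gamma\ge\frac{e^{JL/2}}{5\cdot16^J}\ge e^{JL/4}=\gamma^{J/(4C_1)} .$$
Since $J\ge1$ and $J>\log_4\big(T/(2C_1)\big)-2$, this is at least $\gamma^{c\ln(2+T)}$. ∎
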